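# SHARP SAMPLE SIZE SCHEDULES FOR A TRUST REGION RESPONSE SURFACE METHOD WITH GENERALLY DISTRIBUTED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRONG-X method of Chang and Wan protects its ratio test from noise with a geometrically increasing schedule of sample sizes and an inner loop of extra sampling. We ask which schedules suffice on their own. We study a variant with no inner loop, one nondecreasing unbounded schedule $N_k$ for all points, and a quadratic safeguard in the ratio. The objective is bounded below with Lipschitz gradient, and the errors are independent draws from a scale family with bounded variance. The answer depends on a number $\mu$ that is computable from the design and the algorithm's parameters. If $\mu<0$, as it is whenever the shrinking and expanding factors have product at most one, guaranteed convergence requires exponential growth, with critical ratio $e^{-2\mu}$. If $\mu>0$ and the objective also satisfies a Łojasiewicz-type condition with a bounded near-stationary set, far less is needed. For light-tailed noise, the gradient then tends to zero almost surely if and only if $N_k/(\log k)^2\to\infty$. With bounded variance alone, $N_k\ge\exp(C\sqrt{\log k})$ suffices, and for Student-type noise this is sharp up to the constant $C$.

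## 1 INTRODUCTION

Many design and planning decisions rest on a simulation model with random output. The decision maker wants to solve

$$\min_{x\in\mathbb R^p}\ g(x)=E\,G(x,\omega),\tag{1}$$

but sees only replications of the response $G(x,\omega)$. A trust region response surface method fits a polynomial near the current solution, minimizes it, and judges the candidate by the ratio of observed to predicted reduction. STRONG (Chang, Hong, and Wan 2013) supports this ratio test with a hypothesis test. STRONG-X (Chang and Wan 2009) drops the hypothesis test in order to handle non-normal noise. It prescribes a geometric *schedule* of sample sizes instead, so that the sampling errors at the center points are summable. When the second-order model fails, it samples further in an inner loop.

Later methods tie the sample size $N_k$ to the radius $\Delta_k$. Chen, Menickelly, and Scheinberg (2018) use order $\Delta_k^{-4}$ replications and prove $\sum\Delta_k^2<\infty$. Rinaldi, Vicente, and Zeffiro (2024) use order $\Delta_k^{-2q}$ with $1<q\le2$ and prove $\sum\Delta_k^q<\infty$. Both therefore have $\sum N_k^{-1/2}<\infty$, as STRONG-X does. ASTRO-DF chooses a radius-dependent sample size sequentially (Shashaani, Hashemi, and Pasupathy 2018; Ha, Shashaani, and Pasupathy 2024). Its recent version with common random numbers still has $\sum N_k^{-1}<\infty$ (Shashaani, Cartis, and Dzahini 2026). Sun and Nocedal (2023) keep noise from collapsing the radius by relaxing the ratio with a known error bound. Preset schedules are studied by Homem-de-Mello (2003), who makes the sample means consistent, and by Pasupathy et al. (2018) for recursions without a ratio test.

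To our knowledge, it has not been asked which preset schedules make the ratio test work unaided. We find that the answer depends on how the radius moves when the test sees only noise. If the radius tends to shrink, there is a critical geometric ratio, and not every geometric schedule works. If it tends to grow, then on a broad class of objectives the critical schedule is $(\log k)^2$ for light-tailed noise and $\exp(\Theta(\sqrt{\log k}))$ for power-tailed noise. Both are smaller than every power of $k$, so they lie far outside the summability conditions above. The gap between them measures the cost of dropping normality.

Section 2 gives the assumptions and the algorithm. Section 3 states the results, Section 4 computes the thresholds for standard designs, and Section 5 concludes. The proofs are in the Appendix.

## 2 The STRONG-S Algorithm

### 2.1 Problem Definition

**Assumption 1.** The function $g$ is bounded below, and $\nabla g$ is Lipschitz with constant $L$.

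**Assumption 2.** A replication at $x$ equals $g(x)+\sigma_x\varepsilon$, where each $\varepsilon$ is a new independent draw from one distribution with mean 0 and variance 1. The function $\sigma_x$ is uniformly continuous and lies between two positive constants.

**Assumption 3.** There are $\bar h\in(0,1]$ and a finite set $V\subset\mathbb R$ such that $\{x:\|\nabla g(x)\|\le\bar h\}$ is bounded and $\operatorname{dist}(g(x),V)\le\|\nabla g(x)\|$ on this set.

Assumption 2 allows unequal variances and skewed or discrete noise. We call the noise *light-tailed* if $Ee^{\alpha|\varepsilon|}<\infty$ for some $\alpha>0$, as for normal or uniform noise. We call it *power-tailed* if $\varepsilon$ has a density of at least $c(1+|y|)^{-\beta}$ for some $c,\beta>0$, as for a scaled Student distribution with more than two degrees of freedom.

Assumption 3 is used only in Theorem 3. It holds for strongly convex functions. It also holds for real analytic functions whose gradient is bounded away from zero at infinity. Indeed, near a stationary point $x^*$ of an analytic function, $|g(x)-g(x^*)|^\theta\le C\|\nabla g(x)\|$ for some $\theta\in(0,1)$ (Łojasiewicz 1963), and finitely many such neighborhoods cover the stationary set.

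### 2.2 STRONG-S

We call our variant STRONG-S, where "S" stands for schedule. Its notation is as follows.

- $N_k$: the schedule, a deterministic nondecreasing sequence of positive integers tending to infinity.
- $0<\eta_0\le\eta_1<1$: thresholds of the ratio test.
- $0<\gamma_1<1<\gamma_2$: shrinking and expanding factors.
- $\kappa>0$: a safeguard constant, which may be arbitrarily small.
- $d_1,\dots,d_n$: a fixed design in the unit ball $\mathbb B$, of full rank for a first-order or a second-order model.
- $r_y$: the least squares polynomial of that order for responses $y\in\mathbb R^n$.
- $R(y)=r_y(0)-\min_{\mathbb B}r_y$: the predicted reduction.

Starting from given $x^0$ and $\Delta_0>0$, iteration $k$ has three steps.

1. Average $N_k$ replications at each point $x^k+\Delta_kd_j$ to obtain $y^k$. Let $v^k$ minimize $r_{y^k}$ over $\mathbb B$, with ties broken measurably.
2. Average $N_k$ new replications at $x^k$ and at $x^k+\Delta_kv^k$. Let $A_k$ be the first average minus the second, and put
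$$\rho^k=\frac{A_k}{R(y^k)+\kappa\Delta_k^2}.$$
3. If $\rho^k<\eta_0$ (a *rejection*), set $x^{k+1}=x^k$ and $J_k=\gamma_1$. Otherwise set $x^{k+1}=x^k+\Delta_kv^k$, with $J_k=\gamma_2$ if $\rho^k\ge\eta_1$ (an *expansion*) and $J_k=1$ if not. Set $\Delta_{k+1}=J_k\Delta_k$.

### 2.3 Comparison of STRONG-X and STRONG-S

STRONG-S has no inner loop and reuses no observations. It applies the schedule to every point, and not only to the center. The term $\kappa\Delta_k^2$ plays the part of the usual requirement that the model gradient not be small relative to the radius (Bandeira, Scheinberg, and Vicente 2014). Because of these differences, our negative results do not contradict the convergence theorem stated for STRONG-X.

Without an inner loop, the radius can become so small that the test sees only noise. The following number describes what happens then.

**Definition 1.** Let $Z_0,\dots,Z_n$ be independent standard normal variables, and let $\rho^*=\sqrt2\,Z_0/R(Z_1,\dots,Z_n)$. Let $J^*$ be the factor that Step 3 assigns to $\rho^*$. The *pure-noise drift* is

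$$\mu=E\log J^*=P(\rho^*<\eta_0)\log\gamma_1+P(\rho^*\ge\eta_1)\log\gamma_2.\tag{2}$$

The fitted slope is a nondegenerate normal vector, so $R(Z_1,\dots,Z_n)>0$ with probability one (w.p.1). Thus $\rho^*$ has a positive symmetric density. It follows that $\mu<0$ whenever $\gamma_1\gamma_2\le1$. This covers the common choice $\gamma_1=1/\gamma_2$ and the choice $(0.9,1.11)$ of Chang and Wan. On the other hand, $\mu>0$ when $\gamma_1$ is close enough to 1. Since $\mu$ depends on neither $g$ nor the noise, the user can choose its sign in advance.

## 3 Theoretic Performance

We say that the algorithm *stalls* if $\sum\Delta_k<\infty$ and $x^k$ converges to a nonstationary point.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\mu<0$. Put $\psi=\limsup N_k^{1/k}$ and $\psi_*=e^{-2\mu}$.

(a) If $\psi>\psi_*$, then $\nabla g(x^k)\to0$ w.p.1.

(b) If $\psi<\psi_*$ and $\nabla g(x^0)\ne0$, the probability of stalling tends to one as $\Delta_0\to0$. If in addition $\varepsilon$ is unbounded, this probability is positive for every $\Delta_0$.

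**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $\mu>0$. For every schedule, $\liminf\|\nabla g(x^k)\|=0$ w.p.1.

**Theorem 3.** Suppose that Assumptions 1–3 hold and $\mu>0$. There are constants $C_1,C_2>0$, independent of the schedule, for which the event $\{\nabla g(x^k)\to0\}$ has

(a) probability one if the noise is light-tailed and $N_k/(\log k)^2\to\infty$;

(b) probability one if $N_k\ge\exp(C_2\sqrt{\log k})$ for all large $k$;

(c) probability zero if $\liminf N_k/(\log k)^2<\infty$;

(d) probability zero if the noise is power-tailed and $N_k\le\exp(C_1\sqrt{\log k})$ for infinitely many $k$.

Theorem 1 shows that geometric growth is the right order for the usual parameters, with a critical ratio common to all noise distributions. Theorem 3 shows that a change of parameters makes every schedule $\lceil(k+1)^\alpha\rceil$ with $\alpha>0$ sufficient, using plain sample means and no knowledge of $L$ or $\sigma_x$. Its lower bounds hold for every objective satisfying the assumptions.

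Part (b) does not come from the estimates being eventually accurate. With power-tailed noise and $N_k=\lceil\exp(C_2\sqrt{\log k})\rceil$, the error at the center exceeds 1 infinitely often w.p.1, by (9) below and the conditional Borel–Cantelli lemma. The intuition is that one wrong decision does little harm when the radius is small. An escape needs about $\log N_k$ wrong decisions, each with polynomially small probability in $N_k$, and so has probability $\exp(-\Theta(\log^2N_k))$.

Parts (a) and (c) resemble logarithmic cooling (Hajek 1988), with the standard error acting as a temperature as in Ball, Fink, and Bowler (2003). Our proofs borrow the random walk view of $\log\Delta_k$ from Bandeira, Scheinberg, and Vicente (2014), and the potential $g+\nu\Delta^2$ from Chen, Menickelly, and Scheinberg (2018). Those analyses require a fixed probability of accuracy at every radius, which a preset schedule cannot supply.

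## 4 Numerical Evaluation

### 4.1 Parameter Setting

Take a first-order model and an $n$-run two-level design of resolution III, scaled to the unit sphere. Under pure noise the fitted slope is $N(0,(p/n)I)$, and $R$ is its norm. Hence

$$\rho^*=\frac{\sqrt{2n}}{p}\,T_p,\tag{3}$$

where $T_p$ has Student's distribution with $p$ degrees of freedom. We use the values $\eta_0=0.01$, $\eta_1=0.3$, $\gamma_1=0.9$ and $\gamma_2=1.11$ of Chang and Wan (2009).

### 4.2 Results

Table 1 evaluates (2) and (3); it involves no simulation.

*Table 1: Thresholds for first-order STRONG-S*

| $p$ | $n$ | $P(\rho^*<\eta_0)$ | $P(\rho^*\ge\eta_1)$ | $\psi_*$ | $\gamma_2$ giving $\mu=0$ |
|---|---|---|---|---|---|
| 6 | 8 | 0.506 | 0.334 | 1.037 | 1.17 |
| 15 | 16 | 0.510 | 0.219 | 1.064 | 1.28 |
| 31 | 32 | 0.515 | 0.127 | 1.086 | 1.53 |
| 63 | 64 | 0.522 | 0.050 | 1.105 | 3.01 |

The ratio 1.1 used by Chang and Wan is above the threshold in the first three rows and below it in the last. Consider their fifteen-dimensional quadratic test problem with homogeneous uniform noise. Raising $\gamma_2$ from 1.11 to 1.3 lowers the critical schedule of STRONG-S from about $1.064^k$ to $(\log k)^2$.

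## 5 Concluding Remarks

A preset schedule can make the ratio test reliable without an inner loop, and the pure-noise drift decides how fast it must grow. The results also hold if the method switches to a second-order model below a fixed radius, as STRONG-X does. In that case $\mu$ is computed from the second-order design, because the choice of model affects only constants except in Lemma 2(a), where the radius tends to zero.

We have not settled the boundary cases $\mu=0$ and $\psi=\psi_*$, or the best values of $C_1$ and $C_2$. Our results concern convergence, and we do not claim that the slowest convergent schedule minimizes the total simulation effort.

## APPENDIX: PROOFS

We may assume $\inf g=0$. Let $P_k$ and $E_k$ be conditional on the history before iteration $k$. Constants $c,C>0$ may change from line to line and, unless we say otherwise, do not depend on the schedule. "Large $k$" means beyond a deterministic index. For fixed $k$, both $x^k$ and $\Delta_k$ are bounded, so the expectations below exist. Put

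$$h_k=\|\nabla g(x^k)\|,\qquad t_k=h_k+\Delta_k,\qquad s_k=\Delta_kt_k,\qquad z_k=\sqrt{N_k}\,s_k.$$

The variation of $g$ over the trust region is $O(s_k)$, so $z_k$ acts as a signal-to-noise ratio.

### A.1 One Iteration

Let $e=(e_1,\dots,e_n)$ be the errors of the averages in Step 1, and let $e',e''$ be those in Step 2. Least squares is linear in the data and reproduces affine functions. By Taylor's theorem, uniformly in $v\in\mathbb B$,

$$\begin{aligned}r_{y^k}(v)-r_{y^k}(0)&=\Delta_k\nabla g(x^k)^Tv+r_e(v)-r_e(0)+O(\Delta_k^2),\\ A_k&=-\Delta_k\nabla g(x^k)^Tv^k+e'-e''+O(\Delta_k^2),\end{aligned}\tag{4}$$

and $r_e(v)=O(\max_j|e_j|)$. Since $|h_{k+1}-h_k|\le L\Delta_k$, we also have

$$\Gamma_k:=s_{k+1}/s_k=J_k\bigl(1+O(\Delta_k/t_k)\bigr).\tag{5}$$

Call iteration $k$ *accurate* if all $n+2$ errors are at most $\delta s_k$ in absolute value. Let $q_k=P_k(\text{not accurate})$ and $\Phi_k=g(x^k)+\nu\Delta_k^2$.

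**Lemma 1.** There are $\delta,\nu,a>0$, $\gamma>1$ and $H\ge2$ such that the following hold.

(a) Each of $\Phi_k$, $h_k^2$ and $s_k$ changes by at most $Cs_k$ in iteration $k$.

(b) If $\Delta_k\le at_k$, an accurate iteration is an expansion, and every expansion has $\Gamma_k\ge\gamma$.

(c) An accurate iteration has $\Phi_{k+1}-\Phi_k\le-cs_k$.

(d) We have $q_k\le Cz_k^{-2}$, and $q_k\le Ce^{-cz_k}$ for light-tailed noise. If $z_k\ge H$, then $E_k\Phi_{k+1}-\Phi_k\le-cs_k$.

*Proof.* Part (a) follows from the Lipschitz condition and (5).

Suppose the iteration is accurate and $\Delta_k\le at_k$, so that $\Delta_k^2\le as_k$. By (4), each of $R(y^k)$, $A_k$ and the true reduction equals $s_k(1+O(a+\delta))$. For small $a$ and $\delta$ we get $\rho^k\ge\eta_1$ and a true reduction of at least $s_k/2$. With (5), this proves (b).

Now decrease $\delta$ so that $4\delta\le\eta_0\kappa a$. If $\Delta_k>at_k$, an accepted accurate step lowers $g$ by at least $\eta_0\kappa\Delta_k^2-2\delta s_k\ge\eta_0\kappa as_k/2$. So every accepted accurate step lowers $g$ by at least $cs_k$. It raises $\nu\Delta_k^2$ by at most $\nu\gamma_2^2s_k$, which is less than half of that for small $\nu$. A rejected accurate step has $\Delta_k>at_k$, and lowers $\Phi_k$ by at least $\nu(1-\gamma_1^2)as_k$. This proves (c).

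The first bound in (d) is Chebyshev's inequality. For light-tailed noise and small $\alpha$, we have $(Ee^{\pm\alpha\varepsilon/\sqrt N})^N\le(1+C/N)^N\le e^C$, and Markov's inequality gives the second. The last claim follows from (a), (c) and the first bound. ∎

Call an expansion a *push* if the first coordinate of $v^k$ is at least $1/2$.

**Lemma 2.**

(a) As $z_k\to0$ and $N_k\to\infty$, the conditional law of $J_k$ tends to that of $J^*$, uniformly in the state $(x^k,\Delta_k)$.

(b) There are cubes $Q^+,Q^-\subset\mathbb R^{n+2}$ such that, for any $b\ge s_k$, the event $(e,e',e'')\in bQ^+$ forces a push and the event $(e,e',e'')\in bQ^-$ forces a rejection.

(c) For every $H'>0$ there is $\pi>0$ such that, if $z_k\le H'$ and $k$ is large, a push and a rejection each have conditional probability at least $\pi$.

*Proof.* (a) Take any sequence of states with $z_k\to0$ and $N_k\to\infty$. Then $\Delta_k^2\le s_k\to0$. By Assumption 2 and the central limit theorem, $\sqrt{N_k}(e,e',e'')/\sigma_{x^k}$ tends in law to a standard normal vector. By (4),

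$$\rho^k=\frac{e'-e''+O(s_k)}{R(e)+O(s_k)}.$$

Since $R$ is continuous and positively homogeneous, $\rho^k$ tends in law to $\rho^*$, which has no atoms.

(b) Let $Q^\pm$ have side 2 and center $(-Md_{1,1},\dots,-Md_{n,1},\pm2M,0)$, where $d_{j,1}$ is the first coordinate of $d_j$. On $bQ^\pm$, (4) gives

$$r_{y^k}(v)-r_{y^k}(0)=b(-Mv_1+O(1)),\qquad A_k=b(\pm2M+O(1)),$$

with bounds independent of $M$. Hence $v_1^k\ge1-O(1/M)$ and $\rho^k=\pm2+O(1/M)$. Fix a large $M$.

(c) Use (b) with $b=H'/\sqrt{N_k}$, and reveal the errors one at a time. Each requires a standardized sum of $N_k$ new copies of $\varepsilon$ to fall in an interval. These intervals lie in a fixed bounded set and have lengths bounded below. The central limit theorem holds uniformly over intervals, so each conditional probability is bounded below. ∎

### A.2 Stalling and the Proof of Theorem 1

Let $S$ be the event of stalling.

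**Lemma 3.** (a) If $\sum s_k<\infty$, then either $h_k\to0$ or $S$ occurs. (b) If $\limsup k^{-1}\log N_k>-2\mu$, then $P(S)=0$.

*Proof.* (a) By Lemma 1(a), $h_k^2$ converges. If its limit is positive, then $\sum\Delta_k=\sum s_k/t_k<\infty$.

(b) The event $S$ is the union of the events $S_m=S\cap\{\Delta_k\le at_k\text{ for all }k\ge m\}$. Fix $\zeta>0$, and suppose that $z_k\ge\zeta$ at a large $k\ge m$. Consider the event that iterations $k,k+1,\dots$ are all expansions for as long as $\Delta\le at$. During such a run, $z_{k+i}\ge\gamma^i\zeta$. By Lemmas 1(b), 1(d) and 2(c), the event has conditional probability at least

$$\prod_{i\ge0}\max\{\pi,\,1-C\zeta^{-2}\gamma^{-2i}\}>0$$

for some $\pi>0$. It excludes $S_m$. Thus $P_k(S_m)$ is bounded away from 1 when $z_k\ge\zeta$. Lévy's zero-one law gives $P_k(S_m)\to1$ on $S_m$, so $z_k\to0$ w.p.1 on $S$.

By Lemma 2(a), $E_k\log J_k\to\mu$ on $S$. The strong law for bounded martingale differences then gives $k^{-1}\log\Delta_k\to\mu$. Since $t_k$ has a positive limit on $S$,

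$$\limsup k^{-1}\log z_k=\mu+\tfrac12\limsup k^{-1}\log N_k>0.$$

This contradicts $z_k\to0$. ∎

**Proof of Theorem 1(a).** By Lemma 3, it is enough to show that $E\sum s_k<\infty$. Lemma 1 gives

$$E_k\Phi_{k+1}\le\Phi_k-cs_k+Cs_k1\{z_k\le H\},$$

so it is enough to bound $E\sum s_k1\{z_k\le H\}$.

Fix a large power of two $M$. Let $I=\{k:M\le N_k<2M\}$ and $u_k=\Delta_k(M^{1/2}h_k+M^{1/4})$. For $k\in I$,

$$u_k-\tfrac14\le z_k\le\sqrt2(u_k+u_k^2),\qquad u_{k+1}\le J_ku_k(1+Lu_k).$$

Since $\mu<0$, there is $\alpha\in(0,1)$ with $E(J^*)^\alpha<1$. By Lemma 2(a), there is $\bar u\in(0,1)$, independent of $M$, such that $E_ku_{k+1}^\alpha\le(1-c)u_k^\alpha$ when $k\in I$ and $u_k\le\bar u$. Summing the expected increments of $\min(u_k,\bar u)^\alpha$ gives

$$E\sum_{k\in I}u_k^\alpha1\{u_k\le\bar u\}\le C.\tag{6}$$

A rejection multiplies $u_k$ by $\gamma_1$. So there is a constant $\ell$ such that at most $\ell$ rejections lead from $(\bar u,H+1]$ into $(\gamma_1\bar u,\bar u]$. If $k,k+\ell\in I$, Lemma 2(c) gives

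$$\pi^\ell P(\bar u<u_k\le H+1)\le\sum_{i=1}^\ell P(\gamma_1\bar u<u_{k+i}\le\bar u).$$

By (6), the expected number of $k\in I$ with $\bar u<u_k\le H+1$ is therefore at most $C$. Also $z_k\le3u_k^\alpha$ when $u_k\le\bar u$. Hence $E\sum_{k\in I}s_k1\{z_k\le H\}\le CM^{-1/2}$, which is summable over powers of two. ∎

**Proof of Theorem 1(b).** Here constants may depend on the schedule and on $x^0$. Choose $\xi>0$ with $\frac12\log\psi<-\mu-3\xi$. Then $\mu+3\xi<0$ and $\sqrt{N_k}\le Ce^{-(\mu+3\xi)k}$. By Lemma 2(a), there is $\zeta>0$ such that $E_k\log J_k\le\mu+\xi$ when $z_k\le\zeta$ and $k$ is large.

Suppose that at some time $j$ we have $x^j=x^0$ and $\Delta_j\le\omega e^{(\mu+2\xi)j}$. By Azuma's inequality and a union bound, the event

$$\sum_{i=j}^{k-1}(\log J_i-E_i\log J_i)\le m+\xi(k-j)\quad\text{for all }k>j$$

has conditional probability at least $1-Ce^{-cm}$. We show by induction that on this event $z_k\le\zeta$ for all $k\ge j$, provided $\omega e^m$ is small.

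If $z_i\le\zeta$ for $j\le i<k$, then $\Delta_i\le C\omega e^me^{(\mu+2\xi)i}$ for $j\le i\le k$. These radii sum to $O(\omega e^m)$, so $h_k\ge h_0/2$ and $t_k\le2h_0$. Hence $z_k\le C\omega e^me^{-\xi k}\le\zeta$. The same bounds show that $S$ occurs.

The first claim follows by taking $j=0$ and $\omega=\Delta_0$, with $m$ arbitrarily large. If $\varepsilon$ is unbounded, then $A_k<0$ has positive probability from every state. So the first $j$ iterations are all rejections with positive probability. Then $\Delta_j=\gamma_1^j\Delta_0\le\Delta_0e^{\mu j}$, and we may take $\omega=\Delta_0e^{-2\xi j}$ with $j$ large. ∎

### A.3 A Corrected Potential and the Proof of Theorem 2

From now on $\mu>0$. When $z_k$ is small, $\Phi_k$ may rise in expectation. We offset this with a term that falls as the radius grows. For a function $\chi$ and a number $\lambda\ge0$, let

$$Y_k=\Phi_k+\lambda h_k^2+N_k^{-1/2}\chi(\sqrt{N_k}\,s_k).$$

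Let $D_k$ be the value of $Y_{k+1}-Y_k$ computed with $N_k$ in place of $N_{k+1}$.

**Lemma 4.** There are $K,\lambda_0>0$ and a bounded function $\chi\ge0$ such that, for $\lambda\in[0,\lambda_0]$ and large $k$:

(a) $0\le Y_{k+1}\le Y_k+D_k$ and $|D_k|\le Cs_k$;

(b) $D_k\le-cs_k$ if the iteration is accurate and $z_k\ge K$;

(c) $E_kD_k\le-cs_k$ if $t_k\ge KN_k^{-1/4}$.

*Proof.* By Lemma 1(a), it is enough to treat $\lambda=0$. Jensen's inequality gives $EJ^*>1$. By (5) and Lemma 2(a), there are $a'\in(0,a]$, $\bar\Gamma>1$ and $\zeta>0$ with the following property. If $\Delta_k\le a't_k$ and $k$ is large, then $\Gamma_k\in[1/\bar\Gamma,\bar\Gamma]$, and $E_k\Gamma_k\ge1+c$ when $z_k\le\zeta$.

Choose $H_1\ge\max(H,\zeta)$ so that $q_k\le(1-1/\gamma)/(2\bar\Gamma)$ when $z_k\ge H_1$. For an exponent $m>0$ fixed below, let

$$f(y)=\max\{1,(y/\zeta)^m\}\qquad\text{for }0\le y\le\bar\Gamma H_1,$$

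and extend $f$ continuously as a multiple of $y^{-2}$. Then $f$ is bounded and integrable, and $y^2f(y)$ is nondecreasing.

Suppose $\Delta_k\le a't_k$. Write $z=z_k$ and $F=\int_z^{\Gamma_kz}f$. There are three ranges.

- If $z\le\zeta$, monotonicity of $f$ on $[0,\bar\Gamma H_1]$ gives $F\ge(\Gamma_k-1)z$. Hence $E_kF\ge cz$.
- If $\zeta<z\le H_1$, then always $F\ge-zf(z)$. An expansion has probability at least $\pi$ and gives $F\ge zf(z)(\gamma^{m+1}-1)/(m+1)$. Fix $m$ so large that $E_kF\ge zf(z)\ge z$.
- If $z>H_1$, monotonicity of $y^2f(y)$ gives $F\ge-\bar\Gamma zf(z)$ always, and $F\ge(1-1/\gamma)zf(z)$ on an expansion. By Lemma 1(b) and the choice of $H_1$, we have $E_kF\ge0$.

Put $\chi(z)=K_0\int_z^\infty f$, so that $D_k=\Phi_{k+1}-\Phi_k-K_0N_k^{-1/2}F$. For large $K_0$, the three ranges together with Lemmas 1(a) and 1(d) give $E_kD_k\le-cs_k$ whenever $\Delta_k\le a't_k$.

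Part (a) holds because $\chi$ is nonnegative, nonincreasing and Lipschitz. In every state the correction contributes at most $\chi(0)s_k/z_k$ to $D_k$. So there is $H_2$ such that the inequalities in (b) and (c) hold whenever $z_k\ge H_2$. Finally, if $z_k<H_2$ and $t_k\ge KN_k^{-1/4}$, then

$$\Delta_k/t_k=z_k/(\sqrt{N_k}\,t_k^2)\le H_2/K^2.$$

Take $K\ge H_2$ so large that this is at most $a'$. ∎

**Proof of Theorem 2.** Fix $\xi>0$ and a large $k_0$. Let $\tau$ be the first $k\ge k_0$ with $h_k<\xi$. Lemma 4 gives $cE\sum_{k_0\le k<\tau}s_k\le EY_{k_0}<\infty$. Thus $\sum s_k<\infty$ w.p.1 on $\{\liminf h_k>0\}$. By Lemma 3, this event has probability zero. ∎

### A.4 Proof of Theorem 3(a) and (b)

We show that $Y_k$ converges w.p.1. Applying this with $\lambda=0$ and $\lambda=\lambda_0$ shows that $h_k^2$ converges, and its limit is zero by Theorem 2.

Fix $\theta\in(0,1)$ and put $\varphi(y)=\operatorname{dist}(y,V)$. For a small $\xi>0$, chosen below independently of $\theta$, define

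$$w_N(y)=\begin{cases}\exp\bigl(-\xi\sqrt N\,(\theta-\varphi(y))^+\bigr)&\text{in case (a)},\\[2pt] \bigl(\min\{1,\ \max(\varphi(y),N^{-1/5})/\theta\}\bigr)^{\xi\log N}&\text{in case (b)}.\end{cases}$$

Let $W_N(y)=\int_0^yw_N$. For $y\ge0$, this function is increasing in $y$ and nonincreasing in $N$, and

$$y-2\theta|V|\le W_N(y)\le y.\tag{7}$$

Take $k$ large and drop the index $k$. Let $X=W_N(Y+D)-W_N(Y)$, which is an upper bound for $W_{N_{k+1}}(Y_{k+1})-W_{N_k}(Y_k)$. In this subsection $c$ and $C$ are the fixed constants of Lemma 4.

*Step 1: if $t\ge KN^{-1/4}$, then $E_kX\le0$.* We use two criteria.

First, suppose that $\log w_N$ varies by at most $\omega$ on $[Y-Cs,Y+Cs]$. Lemma 4 gives

$$E_kX\le w_N(Y)\,s\,\bigl(-c+C(e^\omega-1)\bigr),$$

which is nonpositive for small $\omega$.

Second, suppose that $z\ge K$. Lemma 4 gives

$$E_kX\le-(1-q)\int_{Y-cs}^Yw_N+q\int_Y^{Y+Cs}w_N.$$

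Let $Q$ be the second integral divided by the first. The bound is nonpositive if $q\le1/2$ and $qQ\le1/2$.

In case (a), $\log w_N$ has Lipschitz constant $\xi\sqrt N$, so $Q\le(C/c)e^{\xi(C+c)z}$. By Lemma 1(d), $q$ decays exponentially in $z$. Hence there is $H_3\ge K$ such that the second criterion applies for all $z\ge H_3$ and all small $\xi$. For $z<H_3$ we have $\omega\le2C\xi H_3$, and the first criterion applies after decreasing $\xi$.

In case (b), $\log w_N$ has Lipschitz constant $\xi N^{1/5}\log N$. The first criterion therefore applies when $s\le N^{-1/4}$. If $s>N^{-1/4}$, then $z>N^{1/4}$ and $q=O(N^{-1/2})$. At least half of $[Y-cs,Y]$, by measure, consists of points $y$ with $\varphi(y)\ge cs/(4|V|)$. For such $y$ and any $y'\in[Y,Y+Cs]$,

$$\varphi(y')\le\varphi(y)+(C+c)s\le\Lambda\varphi(y),\qquad\Lambda=1+4|V|(C+c)/c.$$

So $w_N(y')\le\Lambda^{\xi\log N}w_N(y)$. With $\xi=1/(4\log\Lambda)$ we obtain $Q\le(2C/c)N^{1/4}$, and the second criterion applies.

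*Step 2: the case $t<KN^{-1/4}$.* Here $s$ and $Y-g(x^k)$ are both $O(N^{-1/2})$. By Assumption 3, $\varphi\le N^{-1/5}$ throughout $[Y-Cs,Y+Cs]$. Therefore $X\le\epsilon_k$, where

$$\epsilon_k=\exp(-\xi\theta\sqrt{N_k}/2)\ \text{ in case (a)},\qquad\epsilon_k=\exp(-\xi(\log N_k)^2/6)\ \text{ in case (b)}.$$

*Step 3: conclusion.* In case (a), $\sum\epsilon_k<\infty$ because $\sqrt{N_k}/\log k\to\infty$. In case (b), the sum is finite if $\xi C_2^2>6$. Thus $W_{N_k}(Y_k)+\sum_{i\ge k}\epsilon_i$ is a nonnegative supermartingale for large $k$, and it converges w.p.1. By (7), $Y_k$ is bounded and $\limsup Y_k-\liminf Y_k\le2\theta|V|$. Let $\theta\to0$ along a sequence. ∎

### A.5 Proof of Theorem 3(c) and (d)

For $\xi\in(0,\bar h]$, let $\tau$ be the first $k\ge k_0$ with $h_k>\xi$. We find a $\xi$ such that $\tau<\infty$ w.p.1 for every large $k_0$. This gives $\limsup h_k\ge\xi$ w.p.1. Let $d\ge1$ bound the diameter of $\{x:\|\nabla g(x)\|\le\bar h\}$.

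*Step 1: there are many chances to escape.* By Lemma 2(a), there is $\zeta>0$ such that $E_k\log J_k\ge\mu/2$ when $z_k\le\zeta$ and $k$ is large. Put $u_k=\sqrt{N_k}\Delta_k$ and $b=\min(\zeta/2,\gamma_1)$. For a large constant $B$, let

$$U_k=\Phi_k+B\log^+(b/u_k).$$

For $k_0\le k<\tau$ we have $h_k\le1$, so $z_k\le u_k(1+u_k)$. Also $u_{k+1}\ge J_ku_k$. There are three cases.

- If $u_k<b/\gamma_2$, then $z_k\le\zeta$ and $s_k\le2$. Hence $E_kU_{k+1}-U_k\le2C-B\mu/2\le-1$.
- If $z_k>H$, then $u_k>1$, and the logarithmic term vanishes at times $k$ and $k+1$. Lemma 1(d) gives $E_kU_{k+1}-U_k\le-cN_k^{-1/2}$.
- Otherwise we call $k$ *ready*. Then $U_{k+1}-U_k\le C$, and $b/(\gamma_2\sqrt{N_k})\le\Delta_k\le1$.

Summing up to a horizon $T$ gives

$$c(T-k_0)N_T^{-1/2}P(\tau=\infty)\le EU_{k_0}+C\,E\,\#\{k<T:k\text{ ready}\}.$$

Suppose that $\ell$ and $p_T$ satisfy $P_k(\tau\le k+\ell)\ge p_T$ at every ready $k$ with $k+\ell\le T$ and $N_{k+\ell}\le2N_k$. Since $\sum_kP(k<\tau\le k+\ell)\le\ell$, the expected number of such $k$ is at most $\ell/p_T$. By telescoping $\log_2(N_{k+\ell}/N_k)$, at most $\ell(1+\log_2N_T)$ indices $k<T$ violate one of the two restrictions. Therefore

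$$P(\tau=\infty)\le\frac{C\sqrt{N_T}}{T-k_0}\Bigl(EU_{k_0}+\frac{\ell}{p_T}+\ell(1+\log_2N_T)\Bigr).\tag{8}$$

It remains to find a sequence of horizons along which $N_T$ and $\ell$ are $T^{o(1)}$ and $p_T\ge T^{-1/2}$.

*Step 2: proof of (c).* There are a constant $M$ and infinitely many $T$ with $N_T\le M(\log T)^2$. From a ready time $k$ as above, put $\Delta^\circ=1/(\xi\sqrt{N_k})$. Consider the event that, until $\tau$ or for $\ell$ iterations, each iteration is a rejection if its radius exceeds $\Delta^\circ$ and a push otherwise.

During any initial rejections, $z\le\sqrt2H$. Afterwards $\Delta\le\gamma_2\Delta^\circ\le\xi$ if $k_0$ is large, so $z\le2\sqrt2\gamma_2$. By Lemma 2(c), each required outcome has conditional probability at least some $\pi>0$ that does not depend on $\xi$.

Within $O(\log N_T)$ iterations the radius enters $(\gamma_1\Delta^\circ,\gamma_2\Delta^\circ]$, and it stays there. From then on, the number of consecutive rejections is bounded in terms of $\gamma_1$ and $\gamma_2$. Each push increases the first coordinate of the iterate by at least $\gamma_1\Delta^\circ/2$, and a total increase of more than $d$ forces $\tau$ to occur. We may thus take

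$$\ell=C\xi\sqrt{N_T}+O(\log N_T),\qquad p_T=\pi^\ell,$$

with $C$ independent of $\xi$. Since $\ell\le C\xi\sqrt M\log T+O(\log\log T)$, a small enough $\xi$ gives $p_T\ge T^{-1/2}$ for large $T$ in the sequence. Now (8) proves (c).

*Step 3: proof of (d).* We first note that, for power-tailed noise and any fixed bounded interval $I$ of positive length,

$$P(\text{the error of an average of }N\text{ replications lies in }I)\ge cN^{1-\beta},\tag{9}$$

uniformly in the sampling point. Indeed, the first $N-1$ copies of $\varepsilon$ have a sum of absolute value at most $2\sqrt N$ with probability at least $3/4$. The last copy must then fall in an interval of length at least $cN$ inside $[-CN,CN]$.

Take $\xi=\bar h$. From a ready time, consider a run of pushes. Unless $\tau$ occurs first, the radius exceeds $2d$ within $C\log N_T$ pushes, and the next push forces $\tau$. Until then $h\le1$ and $\Delta\le2d\gamma_2$, so $s$ is bounded by a constant. By Lemma 2(b) and (9), each push has conditional probability at least $N_T^{-C}$. We may thus take $\ell=O(\log N_T)$ and $p_T=\exp(-C_3(\log N_T)^2)$ for a constant $C_3$.

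Put $C_1=(2C_3)^{-1/2}$. Then $p_T\ge T^{-1/2}$ whenever $N_T\le\exp(C_1\sqrt{\log T})$, and (8) proves (d). ∎
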